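# THE CONVOLUTION THEOREM FOR SMOOTH MODELS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

When the dimension $q$ of a parameter is comparable to the sample size $n$, the Fisher information bound need not be attainable. We develop an efficiency theory for this situation. The observations are i.i.d. The log-likelihood obeys dimension-free bounds on three derivatives, and a curvature condition that holds in particular under concavity. Properties are required to hold at most points of a neighborhood of radius of order $(q/n)^{1/2}$, where "most" refers to a Gaussian measure. In this setting:

- The limit experiment is a Gaussian shift, although the posterior need not be consistent. Its coordinates are nonlinear functions of the parameter.
- The functionals that admit a regular estimator are characterized, up to subsequences. No smoothness or symmetry of the functional is assumed.
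- Convolution and local asymptotic minimax theorems hold with a common variance bound. Iterated bootstrap correction of a posterior mean attains the bound, given the center and radius of the neighborhood.
- In orthogonally invariant models, including logistic regression with isotropic normal covariates and center zero, two numbers determine the bound for every such functional.

*AMS subject classification:* Primary 62F12; secondary 62B15, 62F15, 62F40.

*Key words and phrases:* Regular estimator, limit experiment, high dimension, Bernstein–von Mises theorem, bootstrap, orthogonal group.

## 1. Introduction.

Let $Y$ have the $N(\xi,I)$ distribution on $R^q$. In *Stein estimation in high dimensions and the bootstrap*, Beran lets $q\to\infty$ with $|\xi|^2/q$ near a constant $a$. He proves that the local asymptotic minimax mean squared error for estimating $q^{-1/2}|\xi|^2$ is

$$2+4a. \tag{1.1}$$

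Fisher information accounts only for $4a$. He also finds that the bootstrap must resample from a mean vector of the correct length. Both arguments use orthogonal invariance to reach a problem in one dimension. We ask what general theory lies behind them.

For fixed dimension, the theory has four parts.

(a) Local experiments converge to a Gaussian shift (Le Cam 1972).

(b) Regular estimability forces a functional to be differentiable, under a mild side condition (van der Vaart 1991).

(c) Differentiable functionals obey sharp convolution and minimax bounds (Hájek 1970, 1972).

(d) Consistency of the bootstrap is tied to regularity (Beran 1997).

These results concern neighborhoods of radius $n^{-1/2}$. When $q$ is large, the data locate the parameter only to within $(q/n)^{1/2}$. At that distance, the log-likelihood is in general not quadratic and smooth functionals are not linear.

This paper proves counterparts of (a) to (d) on the larger neighborhoods. Write

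$$\theta=\theta_0+\tau n^{-1/2}t,\qquad t\in R^q, \tag{1.2}$$

and measure sets of $t$ by the standard normal law $\gamma$. The center $\theta_0$ plays the part of the shrinkage point in Stein estimation. Regularity is required only outside sets of vanishing $\gamma$-measure. This convention strengthens the lower bounds. It also means that attainment is claimed only outside such sets. The model must satisfy the smoothness and curvature conditions (A) to (C) below.

The main idea is to replace linear functions of $t$ by *flat* functions, whose gradients are bounded and whose Hessians vanish in operator norm. In fixed dimension, flat functions are asymptotically linear. In high dimension there are many others, such as $q^{-1/2}(|t|^2-q)$. We show that flat functions carry everything that the data can reveal about $t$, and that their posterior distributions are asymptotically normal with nonrandom variance.

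The closest general efficiency results concern regimes in which Fisher information still gives the answer. Koltchinskii and Zhilova (2021) attain that bound in normal shift models with $q\le n^\alpha$, $\alpha<1$, for sufficiently smooth functionals. They also show that no finite order of smoothness guarantees consistency when $q\asymp n$. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) extend bias reduction to other models, and Janková and van de Geer (2018) treat sparse parameters. For $q\asymp n$, Chen, Liu and Mukherjee (2024) construct estimators of particular functionals in generalized linear models. Zhang (2005) gives information bounds for sums over i.i.d. latent variables. We know of no earlier published characterization or sharp bound for arbitrary functionals when $q\asymp n$.

Normal approximation of a whole posterior is available when $q^2\ll n$ (Katsevich 2023). Posterior normality for functionals is studied by Castillo and Rousseau (2015), by Rosa (2026) through Stein's method, and by Lee, Deb and Mukherjee (2025) for projections in linear regression with weak signal.

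Several of our tools are borrowed. Flatness is the hypothesis of the second order Poincaré inequality (Chatterjee 2009; Nourdin, Peccati and Reinert 2009). Lemma 4.2 is a version of the decomposition of Gaussian polynomials due to De and Servedio (2014) and to Herry, Malicet and Poly (2024). The proof of posterior normality combines the representation of Helffer and Sjöstrand (1994) with the leave-one-out method (El Karoui et al. 2013). The use of conditional expectation as a score operator comes from the theory of mixture models (van der Vaart 1991; Bickel et al. 1993).

Section 2 identifies the limit experiment. Section 3.1 states the main theorems. Section 3.2 evaluates the bound in invariant models, and Section 3.3 treats the bootstrap. The longer proofs are in Section 4.

## 2. The Local Model.

For each $n$, the sample $X=(X_1,\ldots,X_n)$ is i.i.d. with density $\exp\ell(x,t)$, where $t\in R^q$. The model and $q$ depend on $n$. Derivatives are taken in $t$, and $\ell_j=\ell(X_j,\cdot)$.

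Expectation given $t$ is $E_t$. The symbols $P$ and $E$ refer to the joint law of $(t,X)$ when $t\sim\gamma$. We write $|\cdot|$ for the euclidean norm of a vector and the operator norm of a matrix, and $\|Y\|_p=(E|Y|^p)^{1/p}$. The notation $Y_n=O_*(a_n)$ means that $\|Y_n\|_p=O(a_n)$ for every finite $p$, and $o_*$ is defined likewise. By interpolation, an $O_*(1)$ sequence that tends to zero in probability is $o_*(1)$.

**2.1. Conditions.** The following are assumed throughout.

(A) Each $\ell(x,\cdot)$ is smooth, and its derivatives of order two and higher are bounded. These bounds may depend arbitrarily on $n$ and $x$.

(B) There are nonnegative definite matrices $B=B(x,t)$ such that, for all vectors $u,w$,

$$|\nabla^2\ell[w,w]|\le w'Bw,\qquad |\nabla^3\ell[u,w,w]|\le (u'Bu)^{1/2}\,w'Bw .$$

With $B_j=B(X_j,t)$, we have $\sum_jB_j=O_*(1)$ and, for every $p\geq1$,

$$\int\sup_{|w|=1}E_t\big[\{(w'\nabla\ell_1)^2+w'B_1w\}^p\big]\,d\gamma(t)=O(n^{-p}). \tag{2.1}$$

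(C) There is $c\in(0,1]$ such that, for $n-2\le N\le n$ and every $k$,

$$P\Big[\sum_{j\le N}\nabla^2\ell_j\le(1-c)I\ \text{ everywhere on }R^q\Big]=1-O(n^{-k}).$$

Condition (C) is automatic when $\ell$ is concave. Here are two classes of examples, parametrized by (1.2) with $\tau$ fixed.

*Exponential families.* Let $\ell=\theta'x-\kappa(\theta)$ on $R^q$. Suppose that the derivatives of $\kappa$ of each order $k\ge2$, along unit vectors, are bounded uniformly in $\theta$ and $n$. The conditions hold with $B=CI/n$, for every $q$ and $\tau$. The normal mean model is included.

*Regression.* Let $X_j=(Z_j,Y_j)$, where $Z_j$ is uniformly sub-Gaussian and $q=O(n)$. Let the log-density of $Y_j$ given $Z_j$ be a fixed function of $(Z_j'\theta,Y_j)$. Suppose that its derivatives of order at least two in the first argument are bounded, and that each conditional moment of its first derivative is bounded. Take $B_j=C\tau^2Z_jZ_j'/n$. The matrix $n^{-1}\sum Z_jZ_j'$ is $O_*(1)$, and its norm is bounded outside an event of exponentially small probability. Hence (A) and (B) hold. Condition (C) holds for every $\tau$ in normal linear and logistic regression. Without concavity, as in regression with Student errors, it holds for all sufficiently small fixed $\tau$.

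One consequence of (B) will be used repeatedly. Let $\Lambda(t)$ be the largest eigenvalue of the Fisher information in the sample, so that $\Lambda=O_*(1)$. For a statistic $h\in L^4(P)$, the weak gradient of $E_th$ is the covariance of $h$ with the score. Therefore

$$|\nabla E_th|^2\le\Lambda(t)\operatorname{Var}_t h . \tag{2.2}$$

The Gaussian Poincaré inequality then gives

$$\|h-Eh\|_2\le C\|h-E_th\|_4 . \tag{2.3}$$

**2.2. Flat functionals.** Let $\mathcal P$ be the class of smooth functions on $R^q$ that, with all their derivatives, grow at most polynomially. A sequence $g_n\in\mathcal P$ is *flat* if

$$Eg_n=0,\qquad \nabla g_n=O_*(1),\qquad \nabla^2g_n=o_*(1). \tag{2.4}$$

A sequence $f_n\in L^2(\gamma)$ is *nearly flat* if, for every $\epsilon>0$, some flat sequence satisfies $\limsup\|f_n-Ef_n-g_n\|_2<\epsilon$. For example, $n^{1/2}F_n(\theta)$ is nearly flat whenever the gradients and Hessians of the $F_n$ are uniformly bounded.

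**THEOREM 2.1.** *Assume (A) to (C). Let $g_n$ be flat, and put $\hat g_n=E(g_n|X)$ and $\bar v_n=E(g_n-\hat g_n)^2$. Then $\operatorname{Var}(g_n|X)-\bar v_n\to0$ in probability and, for every real $z$,*

$$E[\exp\{iz(g_n-\hat g_n)\}\,|\,X]-\exp(-\bar v_nz^2/2)\to0\quad\text{in probability.} \tag{2.5}$$

No relation between $q$ and $n$ is imposed beyond the conditions themselves.

**2.3. The limit experiment.** The space $R^q$ changes with $n$, so it is convenient to take limits of all random variables at once.

Fix a free ultrafilter $\mathcal U$ on the positive integers. Any finitely many sequences of random variables $Y_n(t,X)$, regarded as taking values in $[-\infty,\infty]$, have a joint limit law along $\mathcal U$. By Kolmogorov's extension theorem, one probability space carries a limit variable $Y$ for every sequence $Y_n$. Let $\mathcal T$ be the $\sigma$-field generated by limits of functions of $t$. Let $\mathcal X$ be the one generated by limits of statistics. Null sets are included in all $\sigma$-fields.

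Continuous relations among tight sequences pass to the limit. If $Y_n$ is uniformly integrable, the limits of $E(Y_n|X)$ and $E_tY_n$ are

$$KY=E(Y|\mathcal X),\qquad K^*Y=E(Y|\mathcal T). \tag{2.6}$$

To check this, integrate against bounded continuous functions of finitely many generators. In particular, a finite $Y$ is independent of $\mathcal T$ exactly when $E_te^{izY_n}\to Ee^{izY}$ in probability along $\mathcal U$, for every $z$. The analogous statement holds for $\mathcal X$.

Let $\mathcal H$ be the $L^2$ closure of the limits of sequences that satisfy (2.4) along $\mathcal U$. Let $\mathcal S$ be the closure of $K\mathcal H$. Norms and inner products without subscripts are those of $L^2$ on the limit space.

**THEOREM 2.2.** *Assume (A) to (C).*

(i) *The elements of $\mathcal H$ and $\mathcal S$ are jointly normal with mean zero.*

(ii) *The family $\{g-Kg:g\in\mathcal H\}$ is independent of $\mathcal X$. There is $\delta>0$ such that $\|g-Kg\|\ge\delta\|g\|$ on $\mathcal H$.*

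(iii) *$K^*$ maps $\mathcal S$ into $\mathcal H$, and the family $\{s-K^*s:s\in\mathcal S\}$ is independent of $\mathcal T$.*

(iv) *$\mathcal X$ and $\mathcal T$ are conditionally independent given $\mathcal H$, and also given $\mathcal S$.*

Thus the parameter acts on the data only through $\mathcal H$, and $\mathcal S$ is sufficient. Each $s\in\mathcal S$ equals a linear function of this parameter plus independent normal noise. This is a Gaussian shift experiment.

## 3. Estimation of Functionals.

Let $f_n(t)$ be any real measurable functions, with the rate of convergence absorbed into them. An estimator $T_n$ is *regular* for $f_n$, with limit law $L$, if the law of $T_n-f_n(t)$ under $t$ converges weakly to $L$ in $\gamma$-probability. When $q\to\infty$, uniform convergence on the balls $|t|^2\le(1+\epsilon)q$ is more than enough.

**3.1. The information bound.** Define operators on $L^2(\gamma)$ by

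$$(J_nf)(t)=E_t[E(f|X)],\qquad R_n=I-J_n .$$

The bias of the posterior mean of $f$ is $-R_nf$. We say that a nearly flat sequence $f_n$ *has bound* $\sigma^2\in[0,\infty]$ if the limits $\alpha_k$ below exist and

$$\sigma^2=\sum_{k\ge1}\alpha_k,\qquad \alpha_k=\lim_{n\to\infty}E[f_n\,R_n^kf_n]. \tag{3.1}$$

The limits always exist along a subsequence. In a fixed-dimensional $N(t,\Sigma)$ experiment, $J_n$ acts on the coefficients of linear functions by $(I+\Sigma)^{-1}$. The bound for $b't$ is then the classical $b'\Sigma b$.

The first main theorem makes no assumption about the functional.

**THEOREM 3.1.** *Assume (A) to (C), and suppose that $f_n$ has a regular estimator with limit law $L$. Then every subsequence has a further subsequence along which $f_n-\tilde f_n\to0$ in $\gamma$-probability, for some nearly flat $\tilde f_n$ with finite bound $\sigma^2$. For some probability law $L_0$,*

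$$L=N(0,\sigma^2)*L_0 . \tag{3.2}$$

For the converse, put

$$T_n^{(m)}=E\Big[\sum_{k=0}^mR_n^kf_n\,\Big|\,X\Big]. \tag{3.3}$$

The bias of $T_n^{(m)}$ is $-R_n^{m+1}f_n$. Hence $T_n^{(m+1)}$ is the bootstrap bias correction of $T_n^{(m)}$, when the resampling parameter is drawn from the posterior. The iteration is that of Hall and Martin (1988), with a different resampling distribution.

**THEOREM 3.2.** *Assume (A) to (C), and let $f_n$ be nearly flat with bound $\sigma^2$.*

(i) *Let $\psi\ge0$ be continuous and nondecreasing on $[0,\infty)$, and let $\gamma(D_n)\to1$. Every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\ \sup_{t\in D_n}E_t\psi(|T_n-f_n(t)|)\ \ge\ E\psi(\sigma|\varepsilon|), \tag{3.4}$$

*where $\varepsilon$ is standard normal. If $\sigma=\infty$, the right side means $\sup\psi$.*

(ii) *If $\sigma<\infty$ and $m_n\to\infty$ slowly enough, then $T_n^*=T_n^{(m_n)}$ is regular with limit law $N(0,\sigma^2)$.*

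(iii) *If $\sigma<\infty$ and $T_n$ is regular with limit $L$, then under $P$,*

$$(T_n^*-f_n,\ T_n-T_n^*)\Rightarrow N(0,\sigma^2)\times L_0,$$

*with $L_0$ as in (3.2). In particular, $L=N(0,\sigma^2)$ if and only if $T_n-T_n^*\to0$ in probability.*

For bounded $\psi$, part (ii) gives equality in (3.4) for suitable sets $D_n$. Up to subsequences and changes that vanish in probability, the regularly estimable functionals are therefore exactly the nearly flat ones with finite bound.

**3.2. Orthogonally invariant models.** Suppose that, for every orthogonal matrix $O$, some invertible transformation of the sample space carries the law at each $t$ to the law at $Ot$. The regression models of Section 2.1 have this property when $Z_j\sim N(0,I)$ and $\theta_0=0$. Put $\rho_n=(|t|^2-q)/(2q)^{1/2}$ and

$$\lambda=\lim\operatorname{Var}E(t_1|X),\qquad \lambda_0=\lim\operatorname{Var}E(\rho_n|X).$$

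For nearly flat $f_n$, let $b=\lim E(f_n\rho_n)$. Let $w_d$ be the limiting variance of the Hermite component of degree $d$ in $f_n-b\rho_n$. We pass to a subsequence along which all these limits exist.

**THEOREM 3.3.** *Assume (A) to (C), orthogonal invariance and $q\to\infty$. Then $f_n$ has bound*

$$\sigma^2=b^2(\lambda_0^{-1}-1)+\sum_{d\ge1}w_d(\lambda^{-d}-1), \tag{3.5}$$

*where $0\cdot\infty=0$.*

In the $N(\xi,I)$ model with $\xi=a^{1/2}t$, we have $\lambda=a/(1+a)$ and $\lambda_0=\lambda^2$. This $\lambda$ is the limiting risk of the Stein estimator. The functional $q^{-1/2}|\xi|^2$ has $b^2=2a^2$ and all $w_d=0$, so (3.5) gives (1.1). More generally, every invariant model with $\lambda>0$ has the bounds of a normal mean model, except in the single direction $\rho_n$ that measures length.

As a second example, take linear regression with $Z_j\sim N(0,I)$, standard normal errors and $q/n\to\kappa\in(0,\infty)$. The posterior covariance of $t$ is $(I+\tau^2n^{-1}\sum Z_jZ_j')^{-1}$. If $F_\kappa$ is the Marchenko–Pastur law, the bound for $n^{1/2}\theta_1$ is

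$$\sigma^2(\tau)=\frac{\int(1+\tau^2x)^{-1}dF_\kappa(x)}{\int x(1+\tau^2x)^{-1}dF_\kappa(x)} . \tag{3.6}$$

By translation, it is the same at every center. It increases strictly from 1 as $\tau$ increases from 0, because the weights move toward smaller $x$ in likelihood ratio order. Two conclusions follow.

First, pointwise variance bounds for unbiased estimators, of any order, cannot produce (3.6). For any $\theta^*$, the estimator $\theta_1^*+n^{-1}\sum_j Z_{j1}(Y_j-Z_j'\theta^*)$ is unbiased everywhere and has variance $1/n$ at $\theta^*$.

Second, the dependence of $T_n^*$ on the center cannot be removed in general. Suppose that one estimator attained $\sigma^2(\tau)$ along every sequence of centers. Averaging over normally distributed centers would make it regular at radius $2^{1/2}\tau$ with the same limit law. That contradicts (3.2).

**3.3. Estimation of sampling distributions.** Let $H_n(t)$ be the law of $T_n-f_n(t)$ under $t$. An estimator $\hat H_n$ is *consistent* if its bounded Lipschitz distance from $H_n(t)$ tends to zero in $P$-probability.

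**THEOREM 3.4.** *Assume (A) to (C), and suppose that $T_n-f_n\Rightarrow L$ under $P$. Then $H_n(t)$ has a consistent estimator if and only if $T_n$ is regular. In that case, the bootstrap estimator $H_n(\hat t_n)$ is consistent whenever the law of $\hat t_n$ under $P$ is contiguous with respect to $\gamma$.*

PROOF. Suppose that $\hat H_n$ is consistent. Let $h$ and $A(t)$ be the characteristic functions of $\hat H_n$ and $H_n(t)$ at a fixed point. Then $\|h-A\|_4\to0$, so $\|h-E_th\|_4\to0$. By (2.3), $h-Eh\to0$ in probability. Hence $A-EA\to0$, which is regularity.

Conversely, regularity says that $H_n(t)$ is near $L$ outside sets of vanishing $\gamma$-measure. By contiguity, $\hat t_n$ avoids those sets with probability tending to one. ∎

The convolution theorem thus applies, along subsequences, to every estimator with tight errors whose sampling distribution can be estimated consistently by any method.

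Beran's length correction meets the contiguity requirement in the normal mean model as $q\to\infty$. Take $\hat t=a^{-1/2}(|Y|^2-q)_+^{1/2}Y/|Y|$. Its direction is uniform and independent of its length, and $(|\hat t|^2-q)/(2q)^{1/2}$ converges in total variation to $N(0,\lambda^{-2})$.

## 4. Proofs.

We begin with standard estimates for the Poisson equation.

**LEMMA 4.1.** *Let $U$ be smooth, with bounded derivatives of order two and higher and with $\nabla^2U\ge cI$. Let $\mu$ be the probability measure proportional to $e^{-U}$, and let $\mathcal A=\Delta-\nabla U\cdot\nabla$. For $\phi\in\mathcal P$, the equation $-\mathcal A(G\phi)=\phi-\mu\phi$ has a solution $G\phi\in\mathcal P$, unique up to a constant. In the norm of $L^p(\mu)$, $p\ge2$,*

$$\|\nabla G\phi\|\le C\min\{\|\phi\|,\|\nabla\phi\|\}, \tag{4.1}$$

$$\|\nabla^2G\phi\|\le C\,\|\nabla^2\phi-\nabla^3U[\nabla G\phi,\cdot,\cdot]\|. \tag{4.2}$$

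*The constant $C$ depends only on $c$.*

PROOF. Let $t_r$ be the diffusion with generator $\mathcal A$ started at $t$, and let $\Pi_r$ be its semigroup. The derivative $D_r=\partial t_r/\partial t$ solves $\dot D_r=-\nabla^2U(t_r)D_r$, so $|D_r|\le e^{-cr}$. Repeated differentiation shows that the higher derivatives of $t_r$ are also $O(e^{-cr})$. The moments of $t_r$ are bounded by polynomials in $|t|$, uniformly in $r$. Hence

$$G\phi=\int_0^\infty(\Pi_r\phi-\mu\phi)\,dr$$

belongs to $\mathcal P$ and solves the equation. Uniqueness follows from $-\mu(\phi\mathcal A\psi)=\mu(\nabla\phi\cdot\nabla\psi)$.

We have

$$|\nabla\Pi_r\phi|\le e^{-cr}\Pi_r|\nabla\phi|,\qquad |\nabla\Pi_r\phi|^2\le \frac{c}{e^{2cr}-1}\,\Pi_r(\phi^2).$$

The second bound is the reverse local Poincaré inequality (Bakry, Gentil and Ledoux 2014, Theorem 4.7.2). Since $\Pi_r$ preserves $\mu$, integration in $r$ gives (4.1).

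Put $M=\nabla^2G\phi$, and let $F$ be the matrix on the right of (4.2). Differentiating the equation twice gives

$$-\mathcal AM+(\nabla^2U)M+M(\nabla^2U)=F .$$

By Itô's formula, $M(t)$ is the expectation of $\int_0^\infty D_r'F(t_r)D_r\,dr$. Thus $|M|\le\int_0^\infty e^{-2cr}\Pi_r|F|\,dr$, which gives (4.2). ∎

**PROOF OF THEOREM 2.1.** Drop the index $n$. The posterior $\mu$ has potential $U=|t|^2/2-\sum\ell_j$. A subscript $j$ on an object built from the posterior means that $X_j$ has been omitted.

Let $\mathcal E$ be the event that $\nabla^2U\ge cI$ everywhere. On $\mathcal E$, define

$$u=\nabla Gg,\qquad M=\nabla^2Gg,\qquad \Gamma=u\cdot\nabla g .$$

Off $\mathcal E$, set $G=0$. Let $v=\operatorname{Var}_\mu g$, so that $v=\mu\Gamma$ on $\mathcal E$.

Because $\mu$ is the conditional law of $t$, bounds in $L^p(\mu)$ integrate to bounds in $L^p(P)$. The Gaussian Poincaré inequality in $L^p$ and (4.1) show that $g,u,\Gamma,v$ and their deleted versions are $O_*(1)$. By (C), these variables contribute $O_*(n^{-k})$, for every $k$, outside $\mathcal E\cap\mathcal E_j$. We therefore calculate on that event. All estimates are uniform in $j$ by exchangeability.

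Two facts are needed. First, if the vector $w$ depends only on $t$ and the observations other than $X_j$, then conditional independence and (2.1) give

$$\|w\cdot\nabla\ell_j\|_p+\|(w'B_jw)^{1/2}\|_p\le C_pn^{-1/2}\|w\|_{2p}. \tag{4.3}$$

Second, $\mathcal A=\mathcal A_j+\nabla\ell_j\cdot\nabla$. Hence, for $\phi,\psi\in\mathcal P$,

$$\mu[(\phi-\mu_j\phi)\psi]=\mu[\nabla G_j\phi\cdot(\nabla\psi+\psi\nabla\ell_j)]. \tag{4.4}$$

*Step 1: $M=o_*(1)$.* Put $S=u_j\cdot\nabla\ell_j$, which is $O_*(n^{-1/2})$ by (4.3). The relation between the generators gives

$$-\mathcal A(Gg-G_jg)=S-\mu S .$$

By (4.1), $u-u_j=O_*(n^{-1/2})$. Therefore

$$u'B_ju\le2u_j'B_ju_j+2\Big|\sum_iB_i\Big|\,|u-u_j|^2=O_*(n^{-1}),$$

and so $\max_ju'B_ju=O_*(n^{-1/2})$. Condition (B) now yields

$$|\nabla^3U[u,\cdot,\cdot]|\le\max_j(u'B_ju)^{1/2}\Big|\sum_iB_i\Big|=O_*(n^{-1/4}).$$

By (4.2) and flatness, $M=o_*(1)$.

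*Step 2: posterior normality.* We have $\nabla\Gamma=M\nabla g+(\nabla^2g)u=o_*(1)$. On $\mathcal E$, the posterior has Poincaré constant at most $1/c$. Hence

$$\Gamma-v=o_*(1). \tag{4.5}$$

Let $\varphi(z)=\mu[e^{iz(g-\mu g)}]$. Integration by parts gives $\varphi'(z)=-z\mu[\Gamma e^{iz(g-\mu g)}]$. Thus $|\varphi'(z)+zv\varphi(z)|\le|z|\,\mu|\Gamma-v|$, and

$$|\varphi(z)-e^{-vz^2/2}|\le\tfrac12z^2\mu|\Gamma-v|\to0\quad\text{in probability.} \tag{4.6}$$

*Step 3: the variance is nonrandom.* Steps 1 and 2 also apply to samples of size $n-1$. Hence $M_j$ and $\Gamma_j-v_j$ are $o_*(1)$.

Put $\bar g=g-\mu_jg$. Apply (4.4) with $\phi=g$, and with $\psi$ equal to $1$, $\bar g$ and $S$ in turn:

$$\mu\bar g=\mu S,\qquad \mu(\bar g^2)=\mu\Gamma_j+\mu(\bar gS),\qquad \mu(\bar gS)=\mu(u_j\cdot\nabla S)+\mu(S^2).$$

It follows that

$$v-v_j=(\mu\Gamma_j-\mu_j\Gamma_j)+\mu(M_ju_j\cdot\nabla\ell_j)+\mu(\nabla^2\ell_j[u_j,u_j])+\operatorname{Var}_\mu S. \tag{4.7}$$

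By (4.4), the first term is $\mu(\nabla G_j\Gamma_j\cdot\nabla\ell_j)$. By (4.3) and (4.1), its $L^2$ norm is at most $Cn^{-1/2}\|\Gamma_j-v_j\|_4=o(n^{-1/2})$. By (4.3), the second term is $o_*(n^{-1/2})$ and the last two are $O_*(n^{-1})$.

The inequality of Efron and Stein (1981), applied conditionally on $t$, now gives

$$E\operatorname{Var}_tv\le\sum_jE(v-v_j)^2\to0 .$$

Thus $v-E_tv=o_*(1)$, and (2.3) shows that $v-Ev\to0$. Since $Ev=\bar v_n$, the theorem follows from (4.6). ∎

**LEMMA 4.2.** *If $A_n(t)$ and $\nabla A_n(t)$ are bounded in $L^2(\gamma)$, then the limit of $A_n$ is measurable with respect to $\sigma(\mathcal H)$.*

PROOF. The Hermite expansion of $A_n$ beyond degree $d$ has squared norm at most $\|\nabla A_n\|_2^2/d$. It suffices to treat $L^2$-bounded polynomials of bounded degree. They are $O_*(1)$ by hypercontractivity. We use induction on the degree $d$. Centered linear functions are flat, so let $d\ge2$.

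Bounded sequences of symmetric $d$-tensors, with inner product $\lim_{\mathcal U}\langle\omega_n,\omega_n'\rangle$ and null sequences removed, form a Hilbert space, the ultraproduct. Let $\mathrm{He}(\omega_n)$ be the Hermite polynomial with coefficient tensor $\omega_n$. The map from $\omega$ to the limit of $\mathrm{He}(\omega_n)$ is $(d!)^{1/2}$ times an isometry.

Consider the symmetrization of $\alpha_n\otimes\beta_n$, where $\alpha_n,\beta_n$ are bounded symmetric tensors of orders $r$ and $d-r$, with $0<r<d$. Its Hermite polynomial equals $\mathrm{He}(\alpha_n)\mathrm{He}(\beta_n)$ plus an $L^2$-bounded polynomial of lower degree. The induction hypothesis covers these tensors, and hence their closed span.

Now let $\omega$ be orthogonal to that span. View $\omega_n$ as a $q^r\times q^{d-r}$ matrix. Its operator norm tends to zero along $\mathcal U$ for each $0<r<d$, as we see by taking $\alpha_n,\beta_n$ to be leading singular vectors. Hence the contraction $\omega_n\otimes_r\omega_n$ over $r$ indices tends to zero in Hilbert–Schmidt norm.

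Put $g_n=\mathrm{He}(\omega_n)$. By Wick's formula, $E\operatorname{tr}[(\nabla^2g_n)^4]$ is a sum of boundedly many complete contractions of four copies of $\omega_n$. No copy is contracted with itself, and cyclically adjacent copies share an index. In each term, the first two copies share $r$ indices for some $0<r<d$, and so do the last two. By Cauchy–Schwarz, the term is at most a constant times $\|\omega_n\otimes_r\omega_n\|_{HS}^2$.

Thus $\|\nabla^2g_n\|_4\to0$ along $\mathcal U$. Hypercontractivity supplies the other moments. So $g_n$ is flat along $\mathcal U$, which completes the induction. ∎

**PROOF OF THEOREM 2.2.** The proof of Theorem 2.1 remains valid with limits taken along $\mathcal U$. Applied to a model with no information, it shows that every $g\in\mathcal H$ is normal. Applied to the given model, it shows that $g-Kg$ is normal and independent of $\mathcal X$. Since these variables form a linear space, the independence is joint.

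Division of characteristic functions shows that $Kg$ is normal. Then $g+Kg'=(g-Kg)+K(g+g')$ is a sum of independent normal variables. This proves (i).

For flat $g_n$, inequality (2.3) gives $\|\hat g_n\|_2\le2C\|\hat g_n-g_n\|_4$. The limit $g-Kg$ is normal, so $\|Kg\|\le C'\|g-Kg\|$. This completes (ii).

By (2.2) and Lemma 4.2, $K^*h$ is $\sigma(\mathcal H)$-measurable whenever $h$ is the limit of uniformly bounded statistics. Such $h$ are dense in $L^2(\mathcal X)$, so the first assertion of (iv) holds. It implies that $KA=K[E(A|\mathcal H)]$ for bounded $\mathcal T$-measurable $A$. By (ii), the right side is $\sigma(\mathcal S)$-measurable. This is the second assertion.

Finally, the conditional law of $s\in\mathcal S$ given $\mathcal T$ equals its conditional law given $\mathcal H$. By (i), this law is normal, with constant variance and with mean the projection of $s$ on $\mathcal H$. That proves (iii). ∎

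We record the meaning of (3.1) in the limit experiment. Let $J=K^*K$ and $R=I-J$. For $f\in\mathcal H$, let $\nu$ be the spectral measure of $J$ at $f$. Then

$$\sigma^2:=\sum_{k\ge1}\langle f,R^kf\rangle=\int_{[0,1]}(x^{-1}-1)\,d\nu(x). \tag{4.8}$$

This agrees with (3.1) when $f$ is the limit of a centered nearly flat sequence.

By polar decomposition of $K:\mathcal H\to\mathcal S$, we have $\sigma^2<\infty$ if and only if $f=K^*s$ for some $s\in\mathcal S$. This $s$ is unique, because $K^*$ is injective on $\mathcal S$, and $\|s\|^2=\int x^{-1}d\nu$. In that case $\|s-f\|^2=\sigma^2$, and

$$s_m:=K\sum_{k=0}^mR^kf=s-(I-KK^*)^{m+1}s\ \longrightarrow\ s. \tag{4.9}$$

**PROOF OF THEOREM 3.1.** Let $\chi$ be the characteristic function of $L$.

*Step 1: tightness.* Regularity gives $E_te^{izT_n}=\chi(z)e^{izf_n}+o_*(1)$. By (2.2) and the Gaussian Poincaré inequality,

$$\limsup_n\,|\chi(z)|^2\big(1-|Ee^{izf_n}|^2\big)\le C\big(1-|\chi(z)|^2\big).$$

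The right side tends to zero with $z$. By Lévy's truncation inequality, the difference of two independent copies of $f_n$ is tight. Subtract the median of $f_n$ from $f_n$ and $T_n$. Both are then tight.

Choose $\mathcal U$ to contain the given subsequence. The limits $f$ and $T$ are finite, and $T-f$ has law $L$ and is independent of $\mathcal T$. By Theorem 2.2(iv),

$$\chi(z)e^{izf}=E(e^{izT}|\mathcal H). \tag{4.10}$$

Since $\chi\ne0$ near zero, $f$ is $\sigma(\mathcal H)$-measurable. It is therefore a function of a finite or countable orthonormal sequence $\eta_1,\eta_2,\ldots$ in $\mathcal H$.

*Step 2: $f$ is affine in finitely many coordinates.* Fix $m$. Write $x=(\eta_1,\ldots,\eta_m)$, and let $\eta^+$ denote the remaining coordinates.

Conditioning on $(\mathcal X,\eta^+)$ is the same as conditioning on $\mathcal X$ and the residuals $\eta_k-K\eta_k$, $k>m$. By Theorem 2.2(ii), the conditional law of $x$ is $N(W,V)$, with $W$ random and $V\ge\delta^2I$ nonrandom.

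Let $\varphi_V$ be the $N(0,V)$ density, and fix $z$ with $\chi(z)\ne0$. By (4.10) and Bayes' formula, for almost every $\eta^+$ and almost every $x\in R^m$,

$$\chi(z)e^{izf(x,\eta^+)}=A(x):=\frac{E[e^{izT}\varphi_V(x-W)\,|\,\eta^+]}{\varphi_I(x)} .$$

Here $x$ is a free variable. The function $A$ extends to an entire function on $\mathbb C^m$. Since $E[\varphi_V(x-W)|\eta^+]=\varphi_I(x)$,

$$|A(x+iy)|\le\exp(y'V^{-1}y/2). \tag{4.11}$$

The modulus of $A$ is constant on $R^m$. Hence $A(\zeta)\overline{A(\bar\zeta)}=|\chi(z)|^2$ on $\mathbb C^m$, and $A$ has no zeros. Write $A=\chi(z)e^{iQ}$, with $Q$ entire and real on $R^m$.

By (4.11) and the Borel–Carathéodory inequality, $Q$ is a polynomial of degree at most two. Then $\operatorname{Im}Q(x+iy)=y\cdot\nabla Q(x)$. By (4.11), this is bounded below in $x$ for every $y$. So $Q$ is affine.

Apply this conclusion with $z=2^{-k}z_0$, $k\ge0$, where $z_0$ is small. Squaring the exponentials shows that the slope of $Q$ is $z\beta$ for a single vector $\beta$. Thus $f(x,\eta^+)-\beta\cdot x$ is almost everywhere constant modulo $2^{k+1}\pi/z_0$, for every $k$. It is therefore almost everywhere constant in $x$.

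*Step 3: $f$ belongs to $\mathcal H$, up to a constant.* The slope $\beta_k$ of $f$ in $\eta_k$ is a function of $(\eta_{m+1},\eta_{m+2},\ldots)$ for every $m\ge k$. By the zero-one law, it is constant. Hence $f-\sum_{k\le m}\beta_k\eta_k$ is a function of $\eta^+$, and

$$|Ee^{izf}|\le\exp\Big(-\tfrac12z^2\sum_{k\le m}\beta_k^2\Big).$$

Taking $z$ small shows that $\sum\beta_k^2<\infty$. By the zero-one law again, $f-\sum_k\beta_k\eta_k$ is constant. Subtract this constant from $f_n$ and $T_n$, so that $f\in\mathcal H$.

*Step 4: convolution.* For $g\in\mathcal H$, compute $Ee^{izT+ig}$ in two ways. First use the independence of $T-f$ and $\mathcal T$, and then that of $g-Kg$ and $\mathcal X$. Equating the results gives

$$Ee^{izT+iKg}=\chi(z)\exp\big\{-\tfrac12z^2\|f\|^2-z\langle f,g\rangle-\tfrac12\|Kg\|^2\big\}. \tag{4.12}$$

The left side has modulus at most one. Hence $\langle f,g\rangle$ is bounded on $\{g:\|Kg\|\le1\}$. By the Riesz theorem, $\langle f,g\rangle=\langle s,Kg\rangle$ for some $s\in\mathcal S$. That is, $f=K^*s$, and $\sigma^2<\infty$.

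By continuity, (4.12) holds with any element of $\mathcal S$ in place of $Kg$. Take that element to be $r-zs$, where $r\in\mathcal S$. Then

$$Ee^{iz(T-s)+ir}=\chi(z)e^{z^2\sigma^2/2}\,e^{-\|r\|^2/2}.$$

So $T-s$ is independent of $\mathcal S$. The variable $f-Kf$ is independent of $\mathcal X$, and $s-f=(s-Kf)-(f-Kf)$. Consequently

$$T-s\ \text{ is independent of }\ s-f\sim N(0,\sigma^2). \tag{4.13}$$

This gives (3.2).

*Step 5: return to sequences.* Choose sequences $g_n^{(r)}$, flat along $\mathcal U$, whose limits satisfy $\|f-g^{(r)}\|<2^{-r}$. Consider the countably many numerical sequences

$$\|\nabla g_n^{(r)}\|_p,\quad\|\nabla^2g_n^{(r)}\|_p,\quad\|g_n^{(r)}-g_n^{(r')}\|_2,\quad E\min(1,|f_n-g_n^{(r)}|),\quad E[g_n^{(r)}R_n^kg_n^{(r)}],$$

indexed by positive integers $r,r',p,k$. The given subsequence has a further subsequence along which all of them converge to their $\mathcal U$-limits. Along it, put $\tilde f_n=g_n^{(r_n)}$ with $r_n\to\infty$ slowly enough, and restore the subtracted constants. This sequence is nearly flat, has bound $\sigma^2$, and satisfies $f_n-\tilde f_n\to0$ in probability. ∎

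**PROOF OF THEOREM 3.2.** We may assume $Ef_n=0$. Then $f\in\mathcal H$ for every $\mathcal U$.

(i) By monotone convergence, we may take $\psi$ bounded. It then extends continuously to $[0,\infty]$. Choose $\mathcal U$ along which the supremum in (3.4) tends to its lower limit $r_*$. By (2.6),

$$E[\psi(|T-f|)\,|\,\mathcal T]\le r_*\quad\text{almost surely.} \tag{4.14}$$

Fix $g\in\mathcal H$ and $A>0$. Draw $h\sim N(0,A)$ and, given $h$, change the measure on the limit space by the density $\exp(hg-h^2\|g\|^2/2)$. This density is $\mathcal T$-measurable. So the expected loss under the new measure is at most $r_*$.

The density factors according to $g=Kg+(g-Kg)$. Given $h$ and $\mathcal X$, the variable $f-Kf$ is now normal with mean $h\langle f,Rg\rangle$ and variance $\alpha_1$. Given $\mathcal X$, the variable $h$ is normal with variance $(\langle g,Jg\rangle+A^{-1})^{-1}$. Hence $f$ given $\mathcal X$ is normal with variance

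$$V=\alpha_1+\frac{\langle f,Rg\rangle^2}{\langle g,Jg\rangle+A^{-1}} .$$

The expected loss under a normal law is smallest at its mean. Therefore $r_*\ge E\psi(V^{1/2}|\varepsilon|)$.

Take $g=\sum_{k=1}^mR^kf$. Then $\langle f,Rg\rangle=\alpha_2+\cdots+\alpha_{m+1}$. Also $Jg=Rf-R^{m+1}f$, so $\langle g,Jg\rangle\le\langle f,Rg\rangle$. Letting $A\to\infty$ and then $m\to\infty$ proves (3.4).

(ii) The limit of $T_n^{(m)}$ is $s_m$ of (4.9). The quantity $\|T_n^{(m)}-T_n^{(m')}\|_2^2$ is a finite linear combination of the numbers $E[f_nR_n^kf_n]$, $k\ge1$. It therefore converges along the whole sequence to $\|s_m-s_{m'}\|^2$.

Let $m_n\to\infty$ so slowly that this convergence is uniform over $m,m'\le m_n$. Then

$$\lim_m\limsup_n\|T_n^*-T_n^{(m)}\|_2=0 .$$

So $T_n^*$ has limit $s$ along every $\mathcal U$. By Theorem 2.2(iii), $s-f=s-K^*s$ is $N(0,\sigma^2)$ and independent of $\mathcal T$. Since $\mathcal U$ is arbitrary, $T_n^*$ is regular.

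(iii) This is (4.13). The law $L_0$ is determined by $L$ and $\sigma^2$, and so does not depend on $\mathcal U$. ∎

**PROOF OF THEOREM 3.3.** The sequence $\rho_n$ is flat because $q\to\infty$. Let $\mathcal V_d$ be the closed space of limits of $L^2$-bounded homogeneous harmonic polynomials of degree $d$. Such polynomials lie in the Hermite space of degree $d$. We first show that

$$\mathcal H\subset\operatorname{span}(\rho)\oplus\mathcal V_1\oplus\mathcal V_2\oplus\cdots. \tag{4.15}$$

Let $g_n$ be flat and orthogonal to $\rho_n$. The function $\nabla g_n\cdot\nabla\rho_n=(2/q)^{1/2}\,t\cdot\nabla g_n$ has mean $2E(g_n\rho_n)=0$ and gradient $o_*(1)$. It therefore tends to zero in probability. Hence the radial derivative of $g_n$, which is bounded by $|\nabla g_n|$, is $o_*(1)$.

The law of $|t|$ has Poincaré constant at most one. So $g_n-g_n^\circ\to0$ in $L^2$, where $g_n^\circ=E(g_n\,|\,t/|t|)$.

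Expand $g_n^\circ=\sum_{d\ge1}Y_{d,n}$ in spherical harmonics. Its Dirichlet form on the unit sphere satisfies

$$\sum_dd(d+q-2)\|Y_{d,n}\|_2^2\le E(|t|^2|\nabla g_n|^2)=O(q).$$

Thus the tails of the expansion are uniformly small. Each $Y_{d,n}$ differs by $o(1)$ in $L^2$ from the harmonic polynomial $(|t|^2/q)^{d/2}Y_{d,n}$. This proves (4.15).

By invariance, $J_n$ commutes with orthogonal transformations. Hence $J_nt_1$ is $t_1$ times a function of $|t|$. It is orthogonal to $\rho_n$, to $t_2,\ldots,t_q$, and to homogeneous harmonic polynomials of degree other than one. Since $Jt_1\in\mathcal H$, (4.15) gives $Jt_1=\lambda t_1$. The same holds for every fixed coordinate.

It follows that the residuals $t_i-Kt_i$ are uncorrelated, and so are the residuals $Kt_i-\lambda t_i$. Theorem 2.2 then gives

$$J(t_1\cdots t_d)=K^*(Kt_1\cdots Kt_d)=\lambda^dt_1\cdots t_d. \tag{4.16}$$

The orthogonal group acts irreducibly on homogeneous harmonic polynomials of degree $d$. On that space, the invariant quadratic form $\|J_nh-\lambda^dh\|_2^2$ is therefore a multiple of $\|h\|_2^2$. Since $t_1\cdots t_d$ is harmonic, (4.16) shows that the multiple tends to zero. Thus $J=\lambda^dI$ on $\mathcal V_d$.

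By self-adjointness, $J\rho$ is orthogonal to every $\mathcal V_d$. So (4.15) gives $J\rho=\lambda_0\rho$. The spectral measure of $J$ at the limit of $f_n-Ef_n$ consequently puts mass $b^2$ at $\lambda_0$ and mass $w_d$ at $\lambda^d$. It does not depend on $\mathcal U$, so the limits in (3.1) exist. Formula (3.5) follows from (4.8). ∎

## REFERENCES

BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer, Cham.

BERAN, R. Stein estimation in high dimensions and the bootstrap. Manuscript, Univ. California, Berkeley.

BERAN, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* **49** 1–24.

BICKEL, P. J., KLAASSEN, C. A. J., RITOV, Y. and WELLNER, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins Univ. Press.

CASTILLO, I. and ROUSSEAU, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* **43** 2353–2383.

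CHANG, W. and KUCHIBHOTLA, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

CHATTERJEE, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* **143** 1–40.

CHEN, X., LIU, L. and MUKHERJEE, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

DE, A. and SERVEDIO, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proc. 46th ACM Symp. Theory of Computing* 832–841.

EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. and YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Natl. Acad. Sci. USA* **110** 14557–14562.

HÁJEK, J. (1970). A characterization of limiting distributions of regular estimates. *Z. Wahrsch. verw. Gebiete* **14** 323–330.

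HÁJEK, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **1** 175–194.

HALL, P. and MARTIN, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* **75** 661–671.

HELFFER, B. and SJÖSTRAND, J. (1994). On the correlation for Kac-like models in the convex case. *J. Statist. Phys.* **74** 349–409.

HERRY, R., MALICET, D. and POLY, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. arXiv:2412.06749.

JANKOVÁ, J. and VAN DE GEER, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* **46** 2336–2359.

KATSEVICH, A. (2023). Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

KOLTCHINSKII, V. and LI, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

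KOLTCHINSKII, V. and ZHILOVA, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* **57** 351–386.

LE CAM, L. (1972). Limits of experiments. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **1** 245–261.

LEE, S., DEB, N. and MUKHERJEE, S. (2025). CLT in high-dimensional Bayesian linear regression with low SNR. Preprint.

NOURDIN, I., PECCATI, G. and REINERT, G. (2009). Second order Poincaré inequalities and CLTs on Wiener space. *J. Funct. Anal.* **257** 593–609.

ROSA, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

VAN DER VAART, A. W. (1991). On differentiable functionals. *Ann. Statist.* **19** 178–204.

ZHANG, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* **33** 2022–2041.
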